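# REACHABLE STATES AND CONTROL COST FOR DISTRIBUTED CONTROL OF THE BURGERS EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Burgers equation on an interval is steered from rest by a control acting on the whole space-time cylinder. For the inviscid equation, the states reachable with controls in $L^q$, $2\le q\le\infty$, are characterized by a one-sided fractional Sobolev or Hölder condition. The least control norm is determined up to constants depending only on $q$, and a single control is shown to be optimal up to an absolute factor for all these $q$. The lower bounds hold with the same constants for every viscosity $\nu>0$. For $\nu>0$, targets $z\in H^1_0$ and unrestricted controls, a feedback law attains the lower bound for the control energy up to an absolute factor and the additive term $2\nu\|z'\|_{L^2}^2$. Bounds for the globally optimal value of the terminal tracking problem follow. The proofs rest on an identity for triples of difference quotients.

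*Key words and phrases.* Burgers' equation, reachable set, control cost, control constraints, Oleinik estimate, vanishing viscosity.

## 1. Introduction

This paper deals with the question of what a distributed control can achieve in the Burgers equation, and at what price. Tröltzsch and Volkwein [14] consider this equation as a model for shock waves and related phenomena. They prove that an SQP method for the control constrained tracking problem converges quadratically near a solution satisfying a second-order condition. The problem is non-convex, and the constants in their analysis depend on the viscosity $\nu$. It therefore remains open how closely a desired state can be approached under given control bounds, how much energy this takes, and how the value of a computed local solution compares with the global optimum.

We study these questions for terminal observation, zero initial state and controls acting on the whole domain. The decisive quantity is
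$$\Phi_0(z)=\frac12\int_0^\infty\!\!\int_{-1}^1\frac{\big(z(x+h)-z(x)\big)_+^3}{h^2}\,dx\,dh+\frac1T\int_0^1z^2\,dx,$$
where the target $z$ is extended from $(0,1)$ to an odd function of period 2. Only increases of $z$ enter the first term. Every control that produces $z$ at time $T$ has energy at least $\Phi_0(z)/42$, whatever the viscosity. Conversely, the inviscid equation can be steered to $z$ with energy at most $64\,\Phi_0(z)$. The viscous equation can be steered to $z\in H^1_0(0,1)$ with energy at most $\Phi_0(z)+2\nu\|z'\|^2_{L^2}$. The lower bound and the inviscid upper bound are proved in a stronger form, which also covers pointwise control bounds and all $L^q$-norms with $q\ge2$.

Attainable sets of conservation laws with boundary controls were studied in [1, 7], and boundary controllability uniformly in the viscosity in [4]. The closest earlier work is that of Corghi and Marson [3], who give sufficient conditions for a profile to be attainable by a bounded distributed control. To our knowledge, a necessary and sufficient condition with matching bounds for the cost has not been available.

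Our lower bound is a counterpart, for square integrable sources, of Oleinik's one-sided estimate [12]. Its starting point is a balance law for increments of the solution. This is a variant of the modified Kármán–Howarth–Monin identity of Goldman, Josien and Otto [5], which yields space-time Besov estimates; see also [6]. The new step is Lemma 3.1, by which the dissipation in this balance is comparable to the squared gradient of the dissipated functional. Its proof symmetrizes over triples of points, a device known from Melnikov's work [10]. The first term of $\Phi_0$ thereby becomes, up to constant factors, both a subsolution and a supersolution of the Hamilton–Jacobi equation for the controllability energy in the sense of [13]. Our inviscid control is built from semiconcave envelopes, in the spirit of [9].

Let us also mention that $y_t+yy_x$ is the intrinsic gradient of a graph in the Heisenberg group. For intrinsic Lipschitz graphs, which correspond to continuous solutions with bounded source, Hölder continuity of order $1/2$ in $x$ is well known. The exponent 4 in our estimate (4.2) was found in that setting, by other methods, in [11]; see also [2].

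Section 2 introduces the control problem and states the main theorem. Three inequalities for increments are derived in section 3, and the lower bound follows in section 4. Controls for the inviscid and the viscous equation are constructed in sections 5 and 6. Section 7 treats the optimal control problem, and the last section contains two examples.

## 2. Control problem and main theorem

Let $\Omega=(0,1)$, $T>0$, $Q=(0,T)\times\Omega$, $H=L^2(\Omega)$ and $V=H_0^1(\Omega)$. Functions on $\Omega$ are always identified with their odd 2-periodic extensions, which are functions on $\mathbb T=\mathbb R/2\mathbb Z$. For functions on $\mathbb T$ we write
$$\langle\varphi\rangle=\frac12\int_{-1}^1\varphi\,dx,\qquad(\varphi,\psi)=\langle\varphi\psi\rangle,\qquad\|\varphi\|^2=\langle\varphi^2\rangle,\qquad\delta_h\varphi(x)=\varphi(x+h)-\varphi(x).$$
Thus $\|\cdot\|$ is the usual norm on $H$, and we put $\|\varphi\|_V=\|\varphi'\|$. The spaces $V$ and $H^2(\Omega)\cap V$ consist of the odd elements of $H^1(\mathbb T)$ and $H^2(\mathbb T)$. We write $s_+=\max(s,0)$.

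For $\nu\ge0$, $y_0\in V$ and $u\in L^2(Q)$ the state equation is
$$y_t-\nu y_{xx}+yy_x=u\ \text{ in }Q,\qquad y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0.\tag{2.1}$$
If $\nu>0$, there is a unique weak solution with $y\in L^2(0,T;V)$ and $y_t\in L^2(0,T;V')$. It belongs to
$$\mathcal W(0,T)=L^2(0,T;H^2(\Omega)\cap V)\cap H^1(0,T;H)\subset C([0,T];V),$$
see [14, Theorem 2.2]. Its extension solves the differential equation on $\mathbb T$.

**Definition 2.1.** *For $\nu=0$ a solution of* (2.1) *is a function $y\in C([0,T];H)$ with $y(0)=y_0$ such that*
$$\eta(y)_t+\psi(y)_x\le\eta'(y)u\quad\text{in }\mathcal D'((0,T)\times\mathbb T)$$
*for every convex $\eta\in C^2(\mathbb R)$ with bounded derivative, where $\psi'(s)=s\eta'(s)$.*

These are the entropy solutions. The next proposition, proved in the appendix, shows that they are the limits of the viscous solutions.

**Proposition 2.2.** *Let $y_0\in V$. For $\nu=0$ and $u\in L^2(Q)$, problem* (2.1) *has a unique solution $y$. If $0\le\nu_n\to0$ and $u_n\rightharpoonup u$ in $L^2(Q)$, then the associated solutions converge to $y$ in $C([0,T];H)$.*

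We say that $u$ *steers to* $z$ if the solution with $y_0=0$ satisfies $y(T)=z$. For $m\ge0$ we measure controls by
$$d_m(u)=\int_Q(|u|-m)_+^2\,dx\,dt.$$
This is the squared distance of $u$ from the set $\{|u|\le m\}$, and $d_0(u)$ is the energy. States are measured by
$$N_m(z)=\int_0^\infty\big\langle(\delta_hz-\sqrt{mh}\,)_+^3\big\rangle\frac{dh}{h^2},\qquad\Phi_m(z)=N_m(z)+\frac1T\big\|(|z|-mT)_+\big\|^2.$$
Both functionals map $L^2(\mathbb T)$ into $[0,\infty]$. They are convex, lower semicontinuous by Fatou's lemma, and invariant under translations and under $z\mapsto-z(-\,\cdot)$. The zero set of $\Phi_m$ in $H$ is
$$K_m=\{z\in H:\ |z|\le mT\ \text{ and }\ \delta_hz\le\sqrt{mh}\ \text{ a.e., for all }h>0\}.$$

**Theorem 2.3.**

a) *Let $\nu\ge0$. If $u\in L^2(Q)$ steers to $z$, then*
$$\Phi_{12m}(z)\le42\,d_m(u)\quad\text{for all }m\ge0.\tag{2.2}$$

b) *Let $\nu=0$. For every $z\in H$ with $\Phi_0(z)<\infty$ there is a control $u_z\in L^2(Q)$ that steers to $z$ and satisfies*
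$$d_{164m}(u_z)\le64\,\Phi_m(z)\quad\text{for all }m\ge0.\tag{2.3}$$

c) *Let $\nu>0$. For every $z\in V$ there is a control $u\in L^2(Q)$ that steers to $z$ and satisfies*
$$\|u\|^2_{L^2(Q)}\le\Phi_0(z)+2\nu\|z\|_V^2.\tag{2.4}$$

The three parts are proved in sections 4, 5 and 6. The constants have not been optimized.

**Remark 2.4.** a) For $\nu=0$, the set of states reachable under the constraint $|u|\le m$ contains $K_{m/164}$ and is contained in $K_{12m}$. The second inclusion holds for every $\nu$. Applied to the viscous equation, $u_z$ produces terminal states that converge to $z$ in $H$ as $\nu\to0$.

b) For $\nu>0$ the least energy is determined up to an absolute factor whenever $\nu\|z\|_V^2\le\Phi_0(z)$. We do not determine it for targets outside this range; see Example 2.

c) If the right-hand side is $f+bu$ as in [14], then (2.2) holds with $d_m(f+bu)$. Parts b) and c) require a control acting on all of $Q$.

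For $2\le q<\infty$ we define
$$[z]_q^q=\int_0^\infty\big\langle(\delta_hz)_+^{2q-1}\big\rangle\frac{dh}{h^q}+\frac{\langle|z|^q\rangle}{T^{q-1}},$$
and we set $[z]_\infty=\inf\{m:z\in K_m\}$.

**Corollary 2.5.** *Let $\nu=0$, $2\le q\le\infty$ and $z\in H$. A control in $L^q(Q)$ that steers to $z$ exists if and only if $[z]_q<\infty$. In this case*
$$c_q[z]_q\le\inf\{\|u\|_{L^q(Q)}:u\text{ steers to }z\}\le C_q[z]_q$$
*with positive constants depending only on $q$. Moreover, $\|u_z\|_{L^q(Q)}\le1968\,\|u\|_{L^q(Q)}$ for every $u$ that steers to $z$.*

*Proof.* We first note that $\Phi_0(z)$ is finite as soon as $\Phi_m(z)$ is finite for one $m$. Indeed,
$$(\delta_hz)_+^3\le4(\delta_hz-\sqrt{mh})_+^3+4(mh)^{3/2}$$
controls the integral over $0<h<2$, and $\langle(\delta_hz)_+^3\rangle$ is 2-periodic in $h$.

The cases $q=2$ and $q=\infty$ now follow directly from (2.2) and (2.3). For $2<q<\infty$, $s\in\mathbb R$ and $h>0$ we have
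$$\int_0^\infty(|s|-m)_+^2m^{q-3}dm=\gamma_q|s|^q,\qquad\int_0^\infty(s-\sqrt{mh})_+^3m^{q-3}dm=\gamma_q'\,s_+^{2q-1}h^{2-q}$$
with positive constants $\gamma_q,\gamma_q'$. Hence it suffices to integrate (2.2) and (2.3) against $m^{q-3}dm$.

Finally, the two inequalities give $d_{1968m}(u_z)\le2688\,d_m(u)$. Therefore $d_m(u_z/1968)\le d_m(u)$ for all $m\ge0$, which implies the last claim for every $q$. □

## 3. Inequalities for increments

In this section $m\ge0$ and $z\in V$ are fixed. To shorten notation we put
$$D(x,h)=\delta_hz(x),\qquad\mu(h)=\sqrt{mh},\qquad r=(D-\mu)_+,$$
and define
$$M_m(z)=\int_0^\infty\langle r^2D^2\rangle\frac{dh}{h^3},\qquad G_m(z)=G^--G^+,$$
$$G^-(x)=\int_0^\infty r(x-h,h)^2\frac{dh}{h^2},\qquad G^+(x)=\int_0^\infty r(x,h)^2\frac{dh}{h^2}.$$
Hardy's inequality for $h<2$ and the boundedness of $z$ for $h>2$ give
$$\sup_x\int_0^\infty|z(x\pm h)-z(x)|^2\frac{dh}{h^2}\le C\|z\|_V^2.\tag{3.1}$$
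Since also $D^2\le C\min(h,1)\|z\|_V^2$, the numbers $N_m(z)$ and $M_m(z)$ are finite. By (3.1) and the Cauchy–Schwarz inequality, $G_m:V\to L^\infty(\mathbb T)$ is Lipschitz continuous on bounded sets. The function $G_m(z)$ is odd, because $r(-x-h,h)=r(x,h)$. A shift in $x$ shows that
$$(G_m(z),\varphi)=\int_0^\infty\langle r^2\,\delta_h\varphi\rangle\frac{dh}{h^2}\quad\text{for all }\varphi\in H.\tag{3.2}$$
In particular $(G_0(z),z)=N_0(z)$. By convexity we also have
$$N_m(w)-N_m(z)\ge3(G_m(z),w-z)\quad\text{for all }w\in V.$$
Let $y\in\mathcal W(0,T)$, and apply this inequality to $y(s)$ and $y(t)$ in both orders. It follows that $N_m(y(\cdot))$ is absolutely continuous and
$$\frac d{dt}N_m(y)=3(G_m(y),y_t)\quad\text{a.e.}\tag{3.3}$$

The next lemma is the central step. It depends on a cancellation between $G^-$ and $G^+$.

**Lemma 3.1.** *We have $\|G_m(z)\|^2\le18\,M_m(z)$ and $\|G_0(z)\|^2\ge2\,M_0(z)$.*

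*Proof.* For $0<h<l$ we attach to the points $x<x+h<x+l$ the quotients
$$A=\frac{r(x,h)}h,\qquad B=\frac{r(x+h,l-h)}{l-h},\qquad\Gamma=\frac{r(x,l)}l.$$
Let $\iint$ denote integration over $0<h<l<\infty$. Expanding the products and shifting $x$, we obtain
$$\|G^+\|^2=2\iint\langle A^2\Gamma^2\rangle,\qquad\|G^-\|^2=2\iint\langle B^2\Gamma^2\rangle,\qquad(G^-,G^+)=\iint\langle A^2B^2\rangle.$$
These integrals are finite by (3.1). Consequently,
$$\|G_m(z)\|^2=2\iint\langle\Gamma^4+R\rangle,\qquad R=(A^2-\Gamma^2)(\Gamma^2-B^2).\tag{3.4}$$
Here
$$\iint\langle\Gamma^4\rangle=\int_0^\infty\langle r(\cdot,l)^4\rangle\frac{dl}{l^3}\le M_m(z),$$
with equality for $m=0$.

The difference quotient of $z$ over $(x,x+l)$ is a convex combination of those over the two subintervals. Hence, for $m=0$, the number $\Gamma$ lies between $A$ and $B$. Then $R\ge0$, and the second claim follows.

For general $m$ we have $R>0$ only if $A>\Gamma>B$ or $B>\Gamma>A$. Consider the first case. Then $D(x,h)>0$, and the monotonicity of $\mu$ gives
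$$r(x,l)\le D(x,h)+r(x+h,l-h).$$
Thus $\Gamma-B\le D(x,h)/l$, and
$$R\le2A^2\Gamma(\Gamma-B)\le\frac{2\,r(x,h)^2D(x,h)\,r(x,l)}{h^2l^2}.$$
Put $\rho(x,h)=(rD/h)^{1/2}$, so that $M_m(z)=\int_0^\infty\langle\rho^4\rangle\,dh/h$. Since $r^2D\le h^{3/2}\rho^3$ and $r\le h^{1/2}\rho$, Young's inequality yields
$$R\le\frac2{hl}\Big(\frac hl\Big)^{1/2}\Big(\frac34\rho(x,h)^4+\frac14\rho(x,l)^4\Big).$$
Because
$$\int_h^\infty\Big(\frac hl\Big)^{1/2}\frac{dl}l=\int_0^l\Big(\frac hl\Big)^{1/2}\frac{dh}h=2,$$
the first case contributes at most $4M_m(z)$ to $\iint\langle R\rangle$. Exchanging the two subintervals gives the same bound in the second case. From (3.4) we conclude that $\|G_m(z)\|^2\le2(1+8)M_m(z)$. □

Next we turn to the convection term.

**Lemma 3.2.** *We have*
$$3(G_m(z),zz')\ge M_m(z)+\frac m2\int_0^\infty\langle r^2\rangle\frac{dh}{h^2},$$
*with equality for $m=0$.*

*Proof.* The partial derivatives of $D$ satisfy $D_h=z'(x+h)$ and $D_h-D_x=z'(x)$. Hence $\delta_h(zz')=DD_h+zD_x$. Integrating by parts in $x$ and using $\langle r^3D_x\rangle=0$, we find
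$$\langle3r^2zD_x\rangle=-\langle z'r^3\rangle=-\langle r^3D_h\rangle.$$
Let $\theta=r^4/2+\mu r^3$. Since $D=r+\mu$ wherever $r>0$, and $\mu'=\mu/(2h)$, it follows that
$$3\langle r^2\delta_h(zz')\rangle=\langle(2r^3+3\mu r^2)D_h\rangle=\frac d{dh}\langle\theta\rangle+\frac\mu{2h}\langle r^3+3\mu r^2\rangle.$$
We multiply by $h^{-2}$ and integrate by parts in $h$. There are no boundary terms, because
$$0\le\langle\theta\rangle\le\langle D^4\rangle\le C\min(h^3,1)\|z\|_V^4.$$
By (3.2) the result is
$$3(G_m(z),zz')=\int_0^\infty\Big\langle r^2\Big(r^2+\frac52\mu r+\frac32\mu^2\Big)\Big\rangle\frac{dh}{h^3}.$$
Where $r>0$, the inner bracket equals $D^2+\mu r/2+mh/2$. This proves the claim. □

The last lemma concerns the diffusion term.

**Lemma 3.3.** *Let $z\in H^2(\Omega)\cap V$ and $S_m(z)=-(G_m(z),z'')$. Then $S_m(z)\ge0$ and $S_0(z)\ge\frac43\langle(z')_+^3\rangle$.*

*Proof.* From (3.2) and an integration by parts in $x$ we get
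$$S_m(z)=2\int_0^\infty\langle rD_x^2\rangle\frac{dh}{h^2}\ge0.$$
Now let $m=0$, fix $x$ with $p=z'(x)>0$, and put $\sigma(h)=D(x,h)/h$. Then $\sigma(0+)=p$, $\sigma(\infty)=0$ and $D_x=h\sigma'-(p-\sigma)$. The inequality $(a-b)^2\ge-4ab$ gives
$$\int_0^\infty rD_x^2\frac{dh}{h^2}\ge-4\int_0^\infty\sigma_+(p-\sigma)\sigma'\,dh=4\int_0^ps(p-s)\,ds=\frac23p^3.$$
Averaging over $x$ completes the proof. □

## 4. A-priori estimates independent of the viscosity

**Theorem 4.1.** *Let $\nu\ge0$, $m\ge0$, $y_0\in V$ and $u\in L^2(Q)$. The solution of* (2.1) *satisfies*
$$N_{12m}(y(t))\le N_{12m}(y_0)+\tfrac{81}2\,d_m(u)\quad\text{for all }t\in[0,T],\tag{4.1}$$
$$\int_0^T\!\!\int_0^\infty\big\langle(\delta_hy)_+^4\big\rangle\frac{dh}{h^3}\,dt\le2N_0(y_0)+162\,\|u\|^2_{L^2(Q)},\tag{4.2}$$
$$\|(|y(t)|-mt)_+\|\le\|y_0\|+\sqrt{t\,d_m(u)}\quad\text{for all }t\in[0,T].\tag{4.3}$$

*Proof.* Let $\nu>0$. We write $N,M,G,r$ for the quantities of section 3 with $z=y(t)$ and with $12m$ in place of $m$. Split $u=u_1+u_2$, where $u_2$ is the pointwise projection of $u$ onto $[-m,m]$. Then $\|u_1\|^2_{L^2(Q)}=d_m(u)$, and (3.2) gives
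$$3(G,u_2)\le6m\int_0^\infty\langle r^2\rangle\frac{dh}{h^2}.$$
This is exactly the additional term supplied by Lemma 3.2. From (3.3) and Lemmas 3.1–3.3 we therefore obtain
$$\frac{dN}{dt}=3(G,\nu y_{xx}-yy_x+u)\le-M+3(G,u_1)\le-M+\sqrt{162M}\,\|u_1\|.$$
The right-hand side is at most $\frac{81}2\|u_1\|^2$, which proves (4.1). It is also at most $-M/2+81\|u_1\|^2$, which for $m=0$ proves (4.2).

Now put $w=(|y|-mt)_+$ and test the equation with $w\operatorname{sign}y$. The convection term integrates to zero and the diffusion term is dissipative. Thus
$$\frac12\frac d{dt}\|w\|^2\le\langle(|u|-m)w\rangle\le\|u_1\|\,\|w\|,$$
and (4.3) follows.

For $\nu=0$ the three estimates follow from Fatou's lemma and the convergence of the viscous solutions. The proof of this convergence in the appendix uses only the case $\nu>0$. □

*Proof of Theorem 2.3* a). Take $y_0=0$ and $t=T$ in (4.1) and (4.3). This gives $\Phi_{12m}(z)\le(\frac{81}2+1)\,d_m(u)$. □

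## 5. A control for the inviscid equation

Where the target increases steeply, its characteristics meet when they are followed backward in time. We prevent this by limiting the slope of the target to $1/(2\tau)$ before transporting it backward over a time $\tau$.

Let $z$ be smooth, odd and 2-periodic, and let $Z$ be a primitive of $z$. For $\kappa>0$ let $Z^\kappa$ be the smallest majorant of $Z$ on $\mathbb R$ for which $Z^\kappa-\kappa x^2/2$ is concave. Then $Z\le Z^\kappa\le\max Z$, and $Z^\kappa$ is even and 2-periodic. We call the components of the open set $\{Z^\kappa>Z\}$ the *$\kappa$-intervals*. They contain no maximum point of $Z$, so their length is at most 2.

On each $\kappa$-interval the concave envelope $Z^\kappa-\kappa x^2/2$ is affine. At every other point it is touched from below by a smooth function and is therefore differentiable. Hence $z^\kappa=(Z^\kappa)'$ exists everywhere and is continuous. It equals $z$ outside the $\kappa$-intervals, and on each of them it is the affine interpolant of $z$ and has slope $\kappa$. In particular, $z^\kappa$ is odd, its Lipschitz constant does not exceed that of $z$, and $(z^\kappa)'\le\kappa$. For $\kappa\ge\max z'$ we have $z^\kappa=z$.

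**Lemma 5.1.** *Let $I=(a,b)$ be a $\kappa$-interval, $m\ge0$ and $r=(\delta_hz-\sqrt{mh})_+$.*

a) *For $\varepsilon>0$ we have $|z^{\kappa+\varepsilon}-z^\kappa|\le\varepsilon|I|$ on $I$, and $z^{\kappa+\varepsilon}=z^\kappa$ outside the $\kappa$-intervals.*

b) *For convex $\eta\in C^1(\mathbb R)$ we have $\langle\eta(z^\kappa)\rangle\le\langle\eta(z)\rangle$.*

c) *If $\kappa^2|I|\ge41m$, then*
$$\kappa|I|^3\le24\int_I\int_0^\infty\Big(r-\frac{\kappa h}2\Big)_+dh\,dx.$$

*Proof.* a) Since $Z\le Z^{\kappa+\varepsilon}\le Z^\kappa$, the function $e=z^\kappa-z^{\kappa+\varepsilon}$ vanishes outside the $\kappa$-intervals, in particular at $a$ and $b$. On $I$ it satisfies $e'\ge-\varepsilon$. Hence $-\varepsilon(x-a)\le e(x)\le\varepsilon(b-x)$.

b) On $I$ the function $\eta'(z^\kappa)$ is non-decreasing. By convexity and an integration by parts,
$$\int_I\eta(z)-\eta(z^\kappa)\,dx\ge\int_I\eta'(z^\kappa)(Z-Z^\kappa)'\,dx=\int_I(Z^\kappa-Z)\,d\eta'(z^\kappa)\ge0.$$
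We sum over the $\kappa$-intervals in one period.

c) Let $\Delta=\{(x,h):a<x<x+h<b\}$. Then
$$\int_\Delta(\delta_hz-\kappa h)=\int_\Delta\delta_h(z-z^\kappa)=\int_I(2x-a-b)(z-z^\kappa)\,dx=2\int_I(Z^\kappa-Z)\,dx\ge0.$$
Since $\int_\Delta h=|I|^3/6$ and $\int_\Delta\sqrt h=\frac4{15}|I|^{5/2}$, we obtain
$$\int_\Delta\Big(r-\frac{\kappa h}2\Big)_+\ge\frac{\kappa|I|^3}{12}-\frac4{15}\sqrt m\,|I|^{5/2}\ge\Big(\frac1{12}-\frac4{15\sqrt{41}}\Big)\kappa|I|^3\ge\frac{\kappa|I|^3}{24}.\qquad\square$$

*Proof of Theorem 2.3* b). In steps (i)–(iii) the target $z$ is smooth on $\mathbb T$.

(i) *The state on $[T/2,T]$.* For $0<\tau\le T/2$ we set
$$\kappa=\frac1{2\tau},\qquad g(\tau,\xi)=z^\kappa(\xi),\qquad X(\tau,\xi)=\xi-\tau g(\tau,\xi).$$
For small $\tau$ we have $g=z$. By Lemma 5.1 a), $g$ is therefore Lipschitz continuous on $[0,T/2]\times\mathbb R$. Since $X_\xi=1-\tau g_\xi\ge1/2$, the mapping $(\tau,\xi)\mapsto(\tau,X)$ is bi-Lipschitz. Hence
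$$y(T-\tau,X(\tau,\xi))=g(\tau,\xi)$$
defines a Lipschitz function $y$, odd and periodic in $x$, with $y(T)=z$. The chain rule gives, almost everywhere,
$$1+\tau y_x=\frac1{X_\xi},\qquad u:=y_t+yy_x=-\frac{g_\tau}{X_\xi}.\tag{5.1}$$
In particular $|y_x|\le1/\tau$.

(ii) *The cost on $[T/2,T]$.* We have $|d\kappa/d\tau|=2\kappa^2$. By Lemma 5.1 a), $g_\tau$ vanishes outside the $\kappa$-intervals, and $|g_\tau|\le2\kappa^2|I|$ on a $\kappa$-interval $I$. On $I$ we also have $X_\xi=1/2$. Thus $u(T-\tau)$ vanishes outside the images of the $\kappa$-intervals. The image of $I$ has length $|I|/2$, and $|u|\le4\kappa^2|I|$ there.

Only intervals with $\kappa^2|I|\ge41m$ contribute to $(|u|-164m)_+$. We sum over those in one period and apply Lemma 5.1 c). For almost every $\tau$ this gives
$$\big\langle(|u(T-\tau)|-164m)_+^2\big\rangle\le4\kappa^4\sum_I|I|^3\le192\,\kappa^3\int_0^\infty\Big\langle\Big(r-\frac{\kappa h}2\Big)_+\Big\rangle dh.$$
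Now $|d\tau|=d\kappa/(2\kappa^2)$ and
$$\int_0^\infty\kappa\Big(r-\frac{\kappa h}2\Big)_+d\kappa=\frac{2r^3}{3h^2}.$$
Therefore
$$\int_{T/2}^T\big\langle(|u|-164m)_+^2\big\rangle\,dt\le64\,N_m(z).\tag{5.2}$$

(iii) *The interval $[0,T/2]$.* Let $w=y(T/2)$. Then $|w'|\le2/T$ by (5.1). For convex $\eta\in C^1(\mathbb R)$ and $\tau=T/2$, a change of variables and Lemma 5.1 b) yield
$$\langle\eta(w)\rangle=\langle\eta(g)(1-\tau g_\xi)\rangle=\langle\eta(g)\rangle\le\langle\eta(z)\rangle.$$
We put $y(t)=2tw/T$ and $u=y_t+yy_x$ for $0\le t\le T/2$. Then $|u|\le4|w|/T$. With $\eta(s)=(|s|-mT)_+^2$ we obtain
$$\int_0^{T/2}\big\langle(|u|-4m)_+^2\big\rangle\,dt\le\frac8T\big\|(|z|-mT)_+\big\|^2.\tag{5.3}$$
The function $y$ is Lipschitz continuous on $[0,T]\times\mathbb T$, so it is the solution for the control $u$ in the sense of Definition 2.1. The construction does not involve $m$. Hence (5.2) and (5.3) give (2.3) for all $m$.

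(iv) *General targets.* Let $\Phi_0(z)<\infty$, and let $z_n\to z$ be mollifications of $z$ with even non-negative kernels. Convexity and translation invariance give $\Phi_m(z_n)\le\Phi_m(z)$ for all $m$. In particular, the controls $u_{z_n}$ are bounded in $L^2(Q)$. Let $u_z$ be the weak limit of a subsequence. By Proposition 2.2 it steers to $z$. Every $d_m$ is weakly lower semicontinuous, so $u_z$ satisfies (2.3). □

## 6. A feedback law for the viscous equation

For $\nu>0$ we use the feedback
$$u=\frac34G_0(y)-2\nu y_{xx}+\frac yt.\tag{6.1}$$
It is one half of the gradient, with respect to $y$, of
$$\Psi(t,y)=\frac12N_0(y)+2\nu\|y\|_V^2+\frac{\|y\|^2}t.$$
Inserting (6.1) into the state equation and prescribing the terminal value, we arrive at
$$y_t+\nu y_{xx}=-yy_x+\frac34G_0(y)+\frac yt,\qquad y(T)=z.\tag{6.2}$$
This problem is parabolic in reversed time.

**Proposition 6.1.** *Let $\nu>0$ and $z\in V$. Then* (6.2) *has a solution that belongs to $\mathcal W(s,T)$ for every $s\in(0,T)$. With $u$ given by* (6.1),
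$$\Psi(s,y(s))+\int_s^T\|u\|^2dt\le\Psi(T,z).\tag{6.3}$$

*Proof.* The right-hand side of (6.2) maps $V$ into $H$. It is Lipschitz continuous on bounded sets, uniformly for $t$ bounded away from zero. By the usual contraction argument, a solution of class $\mathcal W$ exists backward from $T$, and it can be continued as long as $t>0$ and $\|y(t)\|_V$ stays bounded. Since (6.3) bounds this norm, it suffices to prove (6.3) on the interval of existence.

We drop the index 0 and the argument $y$ from $N,M,G,S$. By (3.3),
$$\frac{d\Psi}{dt}=2(u,y_t)-\frac{\|y\|^2}{t^2}.$$
Since $y_t=u+\nu y_{xx}-yy_x$, this gives
$$\frac{d\Psi}{dt}-\|u\|^2=(u,u+2\nu y_{xx})-2(u,yy_x)-\frac{\|y\|^2}{t^2}.$$
From $u+2\nu y_{xx}=\frac34G+y/t$ and $(G,y)=N$ we compute
$$(u,u+2\nu y_{xx})=\frac9{16}\|G\|^2+\frac{3N}{2t}+\frac{\|y\|^2}{t^2}+\frac32\nu S+\frac{2\nu}t\|y\|_V^2.$$
Lemma 3.2 and the identities $(y_{xx},yy_x)=-\frac12\langle y_x^3\rangle$ and $(y,yy_x)=0$ yield
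$$2(u,yy_x)=\frac12M+2\nu\langle y_x^3\rangle.$$
Altogether,
$$\frac{d\Psi}{dt}-\|u\|^2\ge\Big(\frac9{16}\|G\|^2-\frac12M\Big)+\nu\Big(\frac32S-2\langle y_x^3\rangle\Big).$$
The first bracket is non-negative by Lemma 3.1, and the second by Lemma 3.3. Integration over $(s,T)$ proves (6.3). □

*Proof of Theorem 2.3* c). By (6.3) we have $u\in L^2(Q)$, $y\in L^\infty(0,T;V)$ and $\|y(s)\|^2\le s\Psi(T,z)\to0$ as $s\to0$. The equation then gives $y_t\in L^2(0,T;V')$. Hence $y$ is the weak solution of (2.1) with $y_0=0$, and $u$ steers to $z$. Estimate (2.4) follows from $\Psi(T,z)\le\Phi_0(z)+2\nu\|z\|_V^2$. □

## 7. The optimal control problem

Let $z_\Omega\in H$, $\beta>0$ and $0<m\le\infty$. We consider the following case of the problem in [14]:
$$\text{(P)}\qquad\min\ \frac12\|y(T)-z_\Omega\|^2+\frac\beta2\|u\|^2_{L^2(Q)}\quad\text{s.t. (2.1) with }y_0=0\text{ and }|u|\le m.$$
Its global infimum is denoted by $v_\nu(\beta,m)$. With $K_\infty=H$ we compare it with
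$$k(\beta,m)=\min_{z\in K_m}\ \frac12\|z-z_\Omega\|^2+\frac\beta2\Phi_0(z).\tag{7.1}$$
Problem (7.1) is strongly convex and has a unique solution. It contains no differential equation, no time variable and no viscosity.

**Theorem 7.1.**

a) *For every $\nu\ge0$ we have $v_\nu(\beta,m)\ge k(\beta,12m)/42$.*

b) *We have $\lim_{\nu\to0}v_\nu(\beta,m)=v_0(\beta,m)\le64\,k(\beta,m/164)$.*

c) *If $\nu>0$ and $z_\Omega\in V$, then*
$$\tfrac1{42}\,k(\beta,\infty)\le v_\nu(\beta,\infty)\le k(\beta,\infty)+\beta\nu\|z_\Omega\|_V^2.$$

*Proof.* a) If $u$ is admissible, then (2.2) shows that $y(T)\in K_{12m}$ and $\Phi_0(y(T))\le42\|u\|^2_{L^2(Q)}$.

b) Let $z$ solve (7.1) with the bound $m/164$. By (2.3), the control $u_z$ is admissible and has energy at most $64\,\Phi_0(z)$. This proves the inequality. Proposition 2.2, applied to fixed controls, gives $\limsup v_\nu\le v_0$. Almost optimal controls are bounded in $L^2(Q)$, and their weak limits are admissible. Applying Proposition 2.2 to them gives $\liminf v_\nu\ge v_0$.

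c) Let $z$ minimize the objective of (7.1) over all of $L^2(\mathbb T)$. By uniqueness and symmetry $z$ is odd, so it solves (7.1) for $m=\infty$. The proximal mapping $z_\Omega\mapsto z$ is non-expansive on $L^2(\mathbb T)$ and commutes with translations. Hence $\|\delta_hz\|\le\|\delta_hz_\Omega\|$ for all $h$. It follows that $z\in V$ and $\|z\|_V\le\|z_\Omega\|_V$. Now (2.4) gives the upper bound, and a) gives the lower bound. □

**Remark 7.2.** The proof of c) is constructive. For $z_\Omega\in V$ and unrestricted controls, one solves the convex problem (7.1) and then the parabolic problem (6.2). The resulting control has cost at most $42\,v_\nu(\beta,\infty)+\beta\nu\|z_\Omega\|_V^2$. This needs no smallness of the data and no second-order condition.

## 8. Examples

**Example 1.** Let $z_\Omega$ be piecewise Lipschitz continuous on $\mathbb T$ with finitely many jumps. Jumps of the extension at $x=0$ and $x=1$ are counted. In this example constants may depend on $z_\Omega$ and $T$.

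(i) Suppose that all jumps go downward. Then $\delta_hz_\Omega\le C\min(h,1)$, so $z_\Omega\in K_{m_0}$ for some $m_0$. The target is exactly reachable for $\nu=0$, and $v_0(\beta,m)\le C\beta$ for $m\ge164m_0$.

(ii) Suppose that one jump goes upward. We claim that, for small $\beta$ and large $m\le\infty$,
$$c\Big(\frac1m+\beta\log\frac1\beta\Big)\le v_0(\beta,m)\le C\Big(\frac1m+\beta\log\frac1\beta\Big),\tag{8.1}$$
and that the lower bound holds for $v_\nu$ with the same $c$ for every $\nu>0$.

For the upper bound let $z$ be the centered moving average of $z_\Omega$ over a length $\ell\le1/2$. Then
$$\|z-z_\Omega\|^2\le C\ell,\qquad|\delta_hz|\le C\min(1,h/\ell),\qquad\langle|\delta_hz|\rangle\le C\min(h,1).$$
Hence $z\in K_{C/\ell}$ and $\Phi_0(z)\le C\log(1/\ell)$. We choose $\ell=\beta+164C/m$ and apply Theorem 7.1 b).

For the lower bound choose $a,h_0>0$ such that, for every $h\le h_0$, we have $\delta_hz_\Omega\ge3a$ on an interval of length $h$. Let $z\in K_{12m}$ and $\varepsilon=\|z-z_\Omega\|^2$. We may assume $8\varepsilon<a^2h_0$, since otherwise the objective in (7.1) is bounded below by a constant. The set $\{|z-z_\Omega|>a\}$ has measure at most $2\varepsilon/a^2$ per period. Thus, for $8\varepsilon/a^2<h\le h_0$, we have $\delta_hz\ge a$ on a set of measure at least $h/2$. This implies
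$$\varepsilon\ge\frac{a^4}{96m},\qquad N_0(z)\ge\frac{a^3}4\log\frac{a^2h_0}{8\varepsilon}.$$
We distinguish the cases $\varepsilon\ge\sqrt\beta$ and $\varepsilon<\sqrt\beta$ and obtain the claim from Theorem 7.1 a).

**Example 2.** We show that the term $\nu\|z\|_V^2$ in (2.4) cannot be added to the lower bound (2.2) for $m=0$. For $L\ge1$ let
$$z(x)=-\min\{L,\log(1/x)\}\quad\text{in }\Omega,\qquad\varepsilon=e^{-L}.$$
The extension is non-decreasing on $(0,2)$ and jumps from $L$ to $-L$ at the even integers. For $h\le1$, increments across these jumps are non-positive. On $(0,2)$ we have
$$z'\le\frac2{x+\varepsilon}+\frac2{2-x+\varepsilon}.$$
Hence, for $h\le1$,
$$\langle(\delta_hz)_+^3\rangle\le C\int_0^\infty\log^3\Big(1+\frac h{x+\varepsilon}\Big)dx\le C\min\Big(h,\frac{h^3}{\varepsilon^2}\Big).$$
Since $\langle|z|^3\rangle\le6$, we get $\Phi_0(z)\le CL$ with $C$ independent of $L$. Thus $\|u_z\|^2_{L^2(Q)}\le CL$.

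Extend $u_z$ by zero beyond $T$. On a short interval $[T,T+s]$, the inviscid solution is Lipschitz continuous except for stationary shocks with states $\pm L$ at the even integers. Its energy $\frac12\|y\|^2$ therefore decreases at the rate $L^3/3$. Let $y^\nu$ be the viscous solution with the same control. The energy identity and Proposition 2.2 give
$$\lim_{\nu\to0}\ \nu\int_T^{T+s}\|y^\nu\|_V^2\,dt=\frac{sL^3}3.$$
As $L$ is arbitrary, no estimate $\nu\|y(t)\|_V^2\le C\|u\|^2_{L^2}$ holds with an absolute constant.

The rescaled functions $\lambda y^{\nu/\lambda}(\lambda t,x)$ solve the equation with fixed viscosity $\nu$ and control $\lambda^2u_z(\lambda t,x)$. Letting $\lambda\to\infty$, we see that $\|y\|_{L^\infty(0,T;V)}$ does not admit the linear bound $C(1+\|u\|_{L^2(Q)})$ stated in [14, (B.8)]. The local convergence theory of [14] does not depend on this rate of growth.

## Appendix A. Proof of Proposition 2.2

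*Uniqueness.* We use Kruzhkov's doubling of variables [8]. By approximation, the entropy inequality holds for $\eta(s)=|s-c|$, $c\in\mathbb R$. For two solutions $y(t,x)$ and $\tilde y(s,\xi)$ with the same data, take the test function $\chi(t)\omega_\varepsilon(t-s)\omega_\varepsilon(x-\xi)$. Here $0\le\chi\in C_c^\infty(0,T)$ and $\omega_\varepsilon$ is a mollifier.

The flux terms are integrable, because they grow quadratically. They cancel exactly, because the test function depends on $x$ and $\xi$ only through $x-\xi$. Boundedness of the solutions is therefore not needed. The source term is bounded by the integral of $|u(t,x)-u(s,\xi)|$ against the test function, which tends to zero with $\varepsilon$. Hence $\langle|y(t)-\tilde y(t)|\rangle$ is non-increasing, and $y=\tilde y$.

*Compactness of the sublevel sets of $N_0$.* Let $z\in H$. Since $\langle z\rangle=0$, we have
$$z(x)=\frac12\int_0^2\delta_hz(x-h)\,dh=-\frac12\int_0^2\delta_hz(x)\,dh.$$
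We use the first formula for the positive part of $z$ and the second for the negative part. Jensen's inequality gives
$$\langle|z|^3\rangle\le\int_0^2\langle(\delta_hz)_+^3\rangle\,dh\le4N_0(z).\tag{A.1}$$
Since $\langle\delta_hz\rangle=0$, we also have $\langle|\delta_hz|\rangle=2\langle(\delta_hz)_+\rangle$. Thus $z_\ell=\frac1\ell\int_0^\ell z(\cdot+h)\,dh$ satisfies
$$\langle|z-z_\ell|\rangle\le2\Big(\frac1\ell\int_0^\ell\langle(\delta_hz)_+^3\rangle\,dh\Big)^{1/3}\le2\big(\ell N_0(z)\big)^{1/3}.$$
For fixed $\ell$ and $N_0(z)\le C$, the functions $z_\ell$ are bounded in $H^1(\mathbb T)$. Hence the closed set $\{z\in H:N_0(z)\le C\}$ is totally bounded in $L^1(\mathbb T)$. By (A.1) it is compact in $H$.

*Passage to the limit.* Suppose first that all $\nu_n$ are positive, and let $y_n$ be the associated solutions. By (4.1) with $m=0$, all values $y_n(t)$ lie in one compact subset of $H$. By the equation, $\partial_ty_n$ is bounded in $L^2(0,T;H^{-2}(\mathbb T))$. The Arzelà–Ascoli theorem yields a subsequence that converges in $C([0,T];H)$ to some $y$.

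For $\eta$ as in Definition 2.1 we have
$$\eta(y_n)_t+\psi(y_n)_x\le\nu_n\eta(y_n)_{xx}+\eta'(y_n)u_n.$$
Here $\eta(y_n)$ and $\psi(y_n)$ converge in $L^1$, and $\eta'(y_n)$ converges strongly in $L^2$. Thus $y$ is a solution for $\nu=0$ with control $u$. By uniqueness the whole sequence converges.

The choice $u_n=u$ proves existence, and Fatou's lemma extends (4.1) to $\nu=0$. With this estimate the same argument applies to sequences in which $\nu_n=0$ is allowed. □
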